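# The Computational Cost of Learning Transition Dynamics Online

Claude

*Autonomous unpublished manuscript*

## Outline

- **Problem.** Predict $T$ outcomes almost as well as the best Markov chain over $n$ experts, where $n$ is a constant.
- **Known approach.** A grid over transition matrices has regret $O(T^{1-\varepsilon})$ and takes time $O(T^{1+\varepsilon n^2/2})$.
- **Main result.** Every algorithm with this regret takes time $T^{\Omega(\varepsilon n^2)}$, if $k$-sparse noisy parities on $N$ variables take time $N^{\Omega(k)}$ to learn. Binary outcomes and bounded losses suffice.
- **Stochastic data.** The same lower bound holds for regret $T^{1/2-\varepsilon}$ when the Markov model itself generates the data.
- **The constant in the exponent.** Under a stronger hypothesis, the grid's exponent of $\varepsilon/2$ per parameter is optimal for Bayesian algorithms. It is optimal for all algorithms when there are many experts.

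The reductions are unconditional. The lower bounds drawn from them depend on the stated hypotheses.

## 1. Online Learning Framework

We use the model of [Monteleoni and Jaakkola, 2003], with outcomes $y_t\in\{0,1\}$ and a known horizon $T$.

- In round $t$, expert $i$ announces a distribution $p(\cdot\mid i,y_{<t})$. An input is *bounded* if all announced probabilities lie in $[1/3,2/3]$.
- The learner sees the announcements and predicts with any distribution. Let $A(y)$ be the product of the probabilities it gives to the outcomes. Its loss is $L_T^A=-\log A(y)$.
- The Bayes algorithm with transition matrix $\Theta$ has loss $L_T(\Theta)=-\log P_\Theta(y)$, where
$$P_\Theta(y)=\frac1n\sum_{i_1,\dots,i_T}\ \prod_{t=2}^T\Theta_{i_{t-1}i_t}\prod_{t=1}^Tp(y_t\mid i_t,y_{<t}).$$
- The regret against a set $\mathcal F$ of matrices is $L_T^A-\min_{\Theta\in\mathcal F}L_T(\Theta)$. We consider inputs on which this minimum is finite.

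A *$d$-parameter family* is a set of stochastic matrices $\Theta(\theta)$, $\theta\in[0,1]^d$. Each entry must be a nonnegative constant times a product of factors $\theta_e$ or $1-\theta_e$, with each index $e$ used at most once. `Fixed-share` has $d=1$. The set of all matrices has $d=n(n-1)$, by stick-breaking in each row.

Our computational conventions are as follows.

- Announcements are rationals with $O(\log T)$ bits.
- Running time is the worst-case total over all rounds, so it is at least $T$.
- A learner may be randomized and may be tailored to $n$. It *has regret $R$* if, on each fixed input, its regret is at most $R$ with probability at least $0.9$.
- $\tilde O$ hides polylogarithmic factors. Constants may depend on quantities declared fixed.

## 2. Related Work

- Learning the dynamics:
  - `Fixed-share` takes the switching rate as an input [Herbster and Warmuth, 1998].
  - `Learn-`$\alpha$ learns it with $O(\sqrt T)$ grid points [Monteleoni and Jaakkola, 2003]. An explicit online grid appears in [de Rooij and van Erven, 2009].
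  - The underlying regret bound extends to exponential families of transitions [Koolen and de Rooij, 2013].
  - For ordinary binary HMMs, an optimal-rate predictor can be computed in time $T^{O(n^2)}$ [Han et al., 2024].
- Hardness for automata and HMMs, in each case with a growing state space or alphabet:
  - maximum likelihood [Abe and Warmuth, 1992]
  - distribution learning [Kearns et al., 1994], [Mossel and Roch, 2005]
  - prediction [Sharan et al., 2018], [Han et al., 2024]
- Ideas borrowed in our proofs:
  - turning an unrestricted learner into a test against random labels [Daniely et al., 2014], [Kothari and Livni, 2018]
  - computing under a publicly known one-time pad, as in gate teleportation [Gottesman and Chuang, 1999]
  - mixing chains whose observations have long memory [Kaijser, 1975]; a pair-state chain similar to ours appears in [arXiv:2612.21956]
  - hiding a sample among decoys, as in the needle problem for data streams [Andoni et al., 2008]
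  - evaluating circuits in constant width [Barrington, 1989]

## 3. Motivation

Monteleoni and Jaakkola wanted the data to determine the switching dynamics. They achieved this for one parameter, and named a discretization of all transition matrices as the next step.

Such a grid has logarithmic regret, but it has about $T^{n^2/2}$ points. The question is whether some other method moves $n$ out of the exponent of $T$.

Earlier hardness proofs do not settle this. They store a secret in a model whose number of parameters grows. With a fixed number of experts, a long secret can only be stored in the low-order digits of a few transition probabilities. A chain with a few states cannot count its own transitions to read those digits. Displaying the transitions would seem to reveal the digits to the learner.

We show that the chain can read these digits and compute with them without revealing them.

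## 4. Upper Bound on Running Time

The benchmark is the argument of [Monteleoni and Jaakkola, 2003], applied to each coordinate. We claim no novelty for it.

**Theorem 1.** *For any $d$-parameter family and any integer $G\ge1$, a uniform Bayesian mixture over at most $(2G)^d$ grid points has regret at most*
$$4dT/G^2+d\log(2G).$$
*For fixed $d$ it uses $O(n^2T(2G)^d)$ arithmetic operations.*

Taking $G=\lceil T^{\varepsilon/2}\rceil$ gives regret $O(T^{1-\varepsilon})$ in time $\tilde O(n^2T^{1+\varepsilon d/2})$. Taking $G=\lceil\sqrt T\rceil$ gives regret $\frac d2\log T+O(d)$.

## 5. Technique for Lower Bounds

A *keyed program* $B$ of width $w$ and length $D$ maps a key $\kappa\in[q]^d$ to a bit. It starts in state $s_0=1$ and takes steps
$$s_r=f_r(s_{r-1},\kappa_{e_r}),\qquad r=1,\dots,D.$$
Here $e_r\in[d]$, and $f_r:[w]\times[q]\to[w]$ is an arbitrary table. The output $B(\kappa)$ is a function of $s_D$.

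**Theorem 2.** *Fix $d$, $w$ and a rational $\nu\in[0,\frac12)$, and put $\Gamma=\log2+\nu\log\nu+(1-\nu)\log(1-\nu)>0$. There is $n_0=O_w(\sqrt d)$ such that, for each fixed $n\ge n_0$, some $d$-parameter family $\mathcal F$ on $n$ experts has the following property.*

*For all $q,D,M$ there is a horizon $T=\tilde O(Mq^3D^3)$ at which a learner with time $\tau$ and regret at most $\Gamma M/2-\log(20n)$ against $\mathcal F$ yields a test with time $O(\tau)+\tilde O(T)$. Given $M$ keyed programs and $M$ labels, the test*

- *accepts with probability at least $0.85$ if some key reproduces all but at most $\nu M$ labels;*
- *accepts with probability at most $0.1$ if the labels are independent fair bits.*

*If the learner's guarantee covers only bounded inputs, the same holds with horizon $\tilde O(Mq^6D^6)$ and the family $\{(1-\alpha)I+\alpha\Theta:\Theta\in\mathcal F\}$, for a suitable $\alpha$ depending on $q,D,M$.*

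The number of experts does not depend on $q$, $D$ or $M$. The construction has four parts.

- **Storage.** The key is stored as $\theta_e=\frac14+\frac{\kappa_e}{2q}$.
- **Control.** Experts cannot influence the chain's moves. They can publish a pad that determines what the next random state means. This gives the chain a programmable hidden register.
- **Reading.** The chain publishes about $q^2$ tosses of a coin with bias $\theta_e$, and the experts do the counting. This run is hidden among about $q$ decoy runs. Only the register knows which run is real.
- **Gain.** A transcript made entirely of decoys is plausible under every key, so the test can produce it without knowing the key. The matrix holding the right key also predicts the labels. A learner with small regret must do so too.

## 6. A Lower Bound on Running Time

In the *$k$-sparse noisy parity problem*, each example is a uniform $x\in\{0,1\}^N$. Its label is the parity of $k$ unknown coordinates, flipped with a fixed rational probability below $1/2$. The task is to find these coordinates with probability at least $2/3$.

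Let $\sigma(k)$ be the infimum of the exponents $s$ such that time $O(N^s)$ suffices at every such noise rate.

- It is known that $\sigma(k)\le0.8k+O(1)$ [Valiant, 2015].
- The *sparse parity hypothesis* is the usual assumption that $\sigma(k)=\Omega(k)$.
- If $\sigma$ were bounded, $k$-juntas would be learnable from uniform examples in time $O_k(N^{O(1)})$ [Feldman et al., 2009].

We do not assume the Exponential Time Hypothesis, whose refutation has recently been reported. The resulting decoding algorithms [arXiv:2612.45669] are stated for sparse parity checks or generators. Here the examples are dense and only the secret is sparse. Theorems 3 and 4 hold whatever the value of $\sigma$.

**Theorem 3.** *There is an absolute constant $c_0>0$ for which the following holds. Fix $\varepsilon\in(0,1)$ and $n$ with $k=\lfloor c_0n^2\rfloor\ge1$. Suppose a learner takes time $O(T^\beta)$ and has regret $O(T^{1-\varepsilon})$ against all $n\times n$ transition matrices on bounded inputs. Then*
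$$\beta\ \ge\ \frac{\varepsilon}{6}\,(\sigma(k)-1).$$
*If its guarantee covers all inputs, $6$ can be replaced by $3$.*

Combining this with Theorem 1 determines the trade-off between time and regret, up to a constant factor in the exponent.

**Corollary.** *Under the sparse parity hypothesis:*

1. *Once $\varepsilon n^2$ exceeds an absolute constant, the optimal time for regret $O(T^{1-\varepsilon})$ is $T^{\Theta(\varepsilon n^2)}$.*
2. *The optimal time for regret $O(\log T)$ is $T^{\Theta(n^2)}$.*

*If $\sigma$ is merely unbounded, then for no function $f$ is regret $f(n)T^{0.99}$ attainable in time $f(n)T^{O(1)}$.*

The difficulty persists without adversarial outcomes.

**Theorem 4.** *Let $n,k$ be as in Theorem 3, and fix $\varepsilon\in(0,\frac12)$. Suppose a learner takes time $O(T^\beta)$ and satisfies*
$$\mathbb E_{y\sim P_\Theta}\big[L_T^A-L_T(\Theta)\big]=O(T^{1/2-\varepsilon})$$
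*uniformly over all $\Theta$ and all experts. Then $\beta\ge\frac\varepsilon3(\sigma(k)-1)$.*

## 7. The Constant in the Exponent

An exact constant requires a problem for which exhaustive search is optimal. The following assumption is stronger in kind, and only Theorem 5 uses it.

**Key-search hypothesis.** There is a Boolean function $F(\kappa,x)$ with a $\lambda$-bit key and a $\mathrm{poly}(\lambda)$-bit input such that:

- $F$ has polynomial-time-uniform circuits of fan-in two and depth $o(\lambda)$.
- For no $\gamma>0$ does an algorithm of time $2^{(1-\gamma)\lambda}$ distinguish random examples $(x,F(\kappa,x))$, under a random key, from randomly labelled examples, with advantage $1/2$ for all large $\lambda$.

**Theorem 5.** *Assume the key-search hypothesis. Fix $d$ and $\varepsilon\in(0,1)$. Consider learners with regret $O(T^{1-\varepsilon})$ and time $O(T^\beta)$.*

*(a) For some $d$-parameter family on $O(\sqrt d)$ experts, every such learner has $\beta\ge\varepsilon d/3$.*

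*(b) For the same family, $\beta\ge\varepsilon d/2$ if the absolute value of the regret is $O(T^{1-\varepsilon})$.*

*(c) If $\varepsilon d>6$, every such learner that handles all $d$-parameter families on at most $T^3$ experts has $\beta\ge\varepsilon d/2$.*

A Bayesian mixture over a family never has negative regret against it. Part (b) therefore covers every prior, every discretization and every way of computing the mixture. Parts (b) and (c) match Theorem 1 up to an additive absolute constant in the exponent.

## 8. Summary and Future Work

- A fixed set of Markov-switching experts can evaluate any bounded-width program on a key hidden in its transition probabilities.
- Under the sparse parity hypothesis, discretization is therefore an optimal way to learn the transition matrix, up to a constant factor in the exponent.
- We have not found the exact constant for unrestricted learners with few experts. Theorems 1 and 5 place it between $1/3$ and $1/2$ per parameter. A threshold at $1/3$ also occurs in the coin problem for small-width programs [Braverman et al., 2021].
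- The constant $c_0$ is small, so the bounds concern growth in $n$ and say little about a handful of experts.
- Our experts depend on past outcomes, as the framework permits. We prove nothing about HMMs with fixed emission probabilities.

## 9. Proof Details

### 9.1 Proof of Theorem 1

Write
$$P_{\Theta(\theta)}(y)=\sum_s\phi(s)\prod_e\theta_e^{N_e(s)}(1-\theta_e)^{N'_e(s)},$$
where $s$ ranges over paths, $\phi\ge0$ and $N_e+N_e'\le T$. Let $\theta^*$ be a maximizer, and let $\mathbb E$ denote expectation under its posterior on paths. Put $t_e=\mathbb E[N_e+N'_e]$.

Then $\mathbb EN_e=\theta^*_et_e$. For an interior coordinate this is the first-order condition. For a boundary coordinate, $N_e$ or $N'_e$ vanishes almost surely. Jensen's inequality now gives, for interior $\theta$,
$$L_T(\Theta(\theta))-L_T(\Theta(\theta^*))\le\sum_et_e\,\mathrm{KL}(\theta_e^*\|\theta_e).$$

In each coordinate use the points $i^2/(2G^2)$ and $1-i^2/(2G^2)$, for $1\le i\le G$. If $\theta_e^*\le\frac12$, let $\theta_e=i^2/(2G^2)$ be the least grid point with $\theta_e\ge\theta_e^*$. Then
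$$\mathrm{KL}(\theta_e^*\|\theta_e)\le\frac{(\theta_e-\theta_e^*)^2}{\theta_e(1-\theta_e)}\le\frac{(i/G^2)^2}{i^2/(4G^2)}=\frac4{G^2}.$$
The case $\theta_e^*>\frac12$ is symmetric. The mixture loses at most $d\log(2G)$ relative to the best grid point. ∎

### 9.2 Programming the chain

A *machine* has a hidden register $a\in\{0,1\}^g$, initially zero, and $J$ instructions. Instruction $j$ has a fixed address $e_j\in[d]$ and a probability kernel $\Lambda_j$. It does three things:

1. It tosses a fresh coin $c$ with $\Pr(c=1)=\theta_{e_j}$.
2. It draws $(z_j,a')$ from $\Lambda_j(\cdot,\cdot\mid a,c,z_{<j})$.
3. It publishes the bit $z_j$ and sets the register to $a'$.

The kernels do not depend on $\theta$. Let $W_\theta$ be the law of $z=(z_1,\dots,z_J)$.

Let $m=2^\ell\ge2$ be the least power of two with $m^2\ge d$, so that $m\le2\sqrt d$. Identify the addresses with distinct pairs $(u,v)\in\{0,1\}^\ell\times\{0,1\}^\ell$. Set $\theta_{uv}=1/2$ for unused pairs.

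Group the rounds into *cycles* of $2\ell+g+1$ bits, written $(u,v,z,\pi)$ with $\pi\in\{0,1\}^g$. The horizon $T$ will be a whole number of cycles. A cycle is *productive* if $(u,v)$ is the address of the first instruction not yet executed. A productive cycle executes that instruction.

Any law $W$ on $\{0,1\}^J$ has an *expansion* $\widehat W$ on $\{0,1\}^T$. The $z$-bits of productive cycles are the successive bits of a sample from $W$, and all other bits are fair and independent. Call $y$ *complete* if it has $J$ productive cycles. In that case
$$\widehat W(y)=2^{J-T}\,W(z(y)).\tag{1}$$
Each instruction waits $m^2$ cycles on average. With $100m^2J$ cycles, Markov's inequality shows that $y$ is complete with probability at least $0.99$.

**Lemma 1.** *For given $d,g$ and any $n\ge6m2^g+2(g+1)4^g$, there is a $d$-parameter family on $n$ states, including two start states, with the following property. For each machine there are experts, independent of $\theta$, under which the chain started uniformly on the start states generates $\widehat W_\theta$. In particular,*
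$$P_{\Theta(\theta)}(y)\ge\tfrac2n\,\widehat W_\theta(y).\tag{2}$$

*Proof.* The chain visits $2\ell+g+1$ layers cyclically, one per round. Below, $b,b'\in\{0,1\}^g$.

- **Row layers $i=1,\dots,\ell$.** The state is $(u_1,\dots,u_i,b)$, and its expert predicts $u_i$ with certainty. For $i<\ell$ the transition appends a fair bit. From layer $\ell$ it draws a uniform $v$, then a coin $c$ of bias $\theta_{uv}$, and moves to $(v,c,b)$.
- **Column layers $i=1,\dots,\ell$.** The state is $(v_i,\dots,v_\ell,c,b)$, and its expert predicts $v_i$ with certainty. The transition drops $v_i$. From layer $\ell$ it also draws a uniform $b'$, and moves to $(c,b,b')$.
- **Update layers $i=0,\dots,g$.** The state is $(c,b,b')$ throughout. From layer $g$ the chain moves to $(u_1,b')$ in the first row layer, with a fresh fair $u_1$.

These three groups have at most $2m2^g$, $4m2^g$ and $2(g+1)4^g$ states. Any further states are absorbing and are never entered. The only nonconstant entries are $\theta_{uv}/m$ and $(1-\theta_{uv})/m$. The start states are $(u_1,0)$ for $u_1\in\{0,1\}$.

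It remains to define the experts in the update layers. Let $\pi$ be the last $g$ outcomes of the previous cycle, with $\pi=0$ at the start. Interpret $a=b\oplus\pi$ as the register.

In a productive cycle, let $\Lambda$ be the current instruction's kernel, with the earlier published bits substituted. Otherwise let $\Lambda(z,a'\mid a,c)=\frac12\mathbf 1[a'=a]$. The $g+1$ experts labelled $(c,b,b')$ announce the successive conditional probabilities of the distribution
$$(z,\pi')\ \longmapsto\ \Lambda(z,\ \pi'\oplus b'\mid b\oplus\pi,\ c).$$
Announcements not specified so far, including conditionals on null events, are $1/2$.

Condition on the past outcomes and on $a$. The probability that the cycle shows $(u,v,z,\pi')$ and ends with register $b'\oplus\pi'=a'$ is
$$m^{-2}\,2^{-g}\sum_c\Pr\nolimits_{\theta_{uv}}(c)\,\Lambda(z,a'\mid a,c).$$
Thus $(u,v)$ is uniform, $(z,a')$ follows the machine, and $\pi'$ is uniform and independent of both. Induction over cycles gives $\widehat W_\theta$. The start states have total prior weight $2/n$, which gives (2). ∎

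### 9.3 Reading the key

Fix keyed programs $B_1,\dots,B_M$, a number $\eta\in(0,\frac12]$ and an integer $V$. Put $S=\lceil8q^2\log(2/\eta)\rceil$.

For $\zeta\in\{0,1\}^S$ with $h$ ones, let $\mathrm{dec}(\zeta)$ be a value $j\in[q]$ whose *code point* $\frac14+\frac j{2q}$ is nearest to $h/S$. Define
$$\mathrm{Lap}(\zeta)=\Big[(S+1)\tbinom Sh\Big]^{-1}.$$
This is the law generated by Laplace's rule: after $i$ bits containing $h'$ ones, the next bit is 1 with probability $(h'+1)/(i+2)$. Generating it needs no hidden memory.

The register holds a program state $s\in[w]$ and a flag with values *waiting*, *active* and *done*. Take the least odd $g$ with $2^g\ge3w$, and let zero encode $(1,\textit{waiting})$.

The machine performs a program step $(e,f)$ by a *read*. A read consists of $V$ trials, each of $S$ instructions with address $e$.

- At the start of trial $i$, a waiting flag becomes active with probability $1/(V-i+1)$. Exactly one trial is then active, and its index is uniform.
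- In the active trial the machine publishes its coins. In every other trial it follows Laplace's rule, restarted for that trial.
- At the end of the active trial, whose published bits are $\zeta$, it sets $s\leftarrow f(s,\mathrm{dec}(\zeta))$ and sets the flag to done.
- At the end of the read the flag returns to waiting.

After the $D$ reads of $B_i$, one more instruction publishes a label $l_i$ and resets $s$. The label is the program's output, flipped with probability $\nu$. In total $J=M(DVS+1)$.

Let $Q_0$ be the law of $z$ under which all trials are independent samples of $\mathrm{Lap}$ and all labels are independent fair bits.

Fix a key $\kappa$ and put $\theta_e=\frac14+\frac{\kappa_e}{2q}$. For a trial with address $e$, define
$$X(\zeta)=\frac{\theta_e^h(1-\theta_e)^{S-h}}{\mathrm{Lap}(\zeta)}\,\mathbf 1[\mathrm{dec}(\zeta)=\kappa_e].$$
Let $\bar X_r$ be the average of $X$ over the $V$ trials of read $r$.

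**Lemma 2.** *We have $0\le X\le3\sqrt S$ and $1-\eta\le\mathbb E_{\mathrm{Lap}}X\le1$. If exactly $E$ labels in $z$ satisfy $l_i\ne B_i(\kappa)$, then*
$$\frac{W_\theta(z)}{Q_0(z)}\ \ge\ 2^M\nu^E(1-\nu)^{M-E}\prod_{r=1}^{MD}\bar X_r.\tag{3}$$

*Proof.* The mean of $X$ is the probability that $S$ real tosses are decoded correctly. Code points are $1/(2q)$ apart. By Hoeffding's inequality, the error probability is at most $2e^{-S/(8q^2)}\le\eta$.

Next, $X$ is at most $S+1$ times a binomial point probability. For $t\in[\frac14,\frac34]$, Fourier inversion bounds such a probability by
$$\frac1{2\pi}\int_{-\pi}^{\pi}|1-t+te^{\mathrm i\varphi}|^S\,d\varphi\le\frac1{2\pi}\int_{\mathbb R}e^{-2St(1-t)\varphi^2/\pi^2}\,d\varphi\le\sqrt{\frac{2\pi}{3S}}.$$
Hence $X\le3\sqrt S$.

For (3), keep only the executions in which every active trial is decoded correctly. In these executions program $i$ outputs $B_i(\kappa)$, so the labels contribute $\nu^E(1-\nu)^{M-E}$.

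Consider a read with trials $\zeta_1,\dots,\zeta_V$. If trial $i$ is active, the read contributes $V^{-1}X(\zeta_i)\prod_j\mathrm{Lap}(\zeta_j)$. Sum over $i$ separately in each read, and divide by $Q_0(z)$. ∎

### 9.4 Proof of Theorem 2 for unrestricted inputs

Use the machine above, with
$$\eta=\frac{\Gamma}{16D},\qquad V=\Big\lceil12\sqrt S\,\eta^{-2}\log(100MD)\Big\rceil.$$
Take the family and experts of Lemma 1, and run for $100m^2J$ cycles. Then $T=\tilde O(Mq^3D^3)$.

The test proceeds as follows.

1. Form $z$ from independent $\mathrm{Lap}$ trials and the given labels.
2. Expand $z$ to $y$ using fair bits. Reject if $y$ is incomplete.
3. Run the learner on $y$ with the experts' announcements.
4. Accept if $A(y)\ge20\,\widehat Q_0(y)$.

No step uses a key. Each announcement is a rational with $O(\log T)$ bits, found from running counts and a table lookup. The overhead is therefore $\tilde O(T)$. Here and below, the margins in the probabilities and thresholds allow sampling and evaluation with $O(\log T)$ significant bits.

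**Random labels.** In this case $y\sim\widehat Q_0$. Once the programs and the learner's coins are fixed, $A$ is a probability distribution on $y$. The test thus accepts with probability at most $\sum_yA(y)/20=0.05$.

**A key with at most $\nu M$ errors.** Apply the multiplicative Chernoff bound to $X/(3\sqrt S)\in[0,1]$, using $\mathbb EX\ge1-\eta\ge\frac12$. It gives
$$\Pr\big[\bar X_r<(1-\eta)^2\big]\le\exp\Big(-\frac{\eta^2V}{12\sqrt S}\Big)\le\frac1{100MD}.$$
So with probability at least $0.99$,
$$\prod_r\bar X_r\ge(1-\eta)^{2MD}\ge e^{-4\eta MD}=e^{-\Gamma M/4}.$$
Since $E\le\nu M$, the label factor in (3) is at least $e^{\Gamma M}$. By (1), with probability at least $0.98$ the sequence $y$ is complete and
$$\widehat W_\theta(y)\ge e^{3\Gamma M/4}\,\widehat Q_0(y).\tag{4}$$

With probability at least $0.9$, the learner satisfies $A(y)\ge20n\,e^{-\Gamma M/2}P_{\Theta(\theta)}(y)$. Together with (2) and (4), this gives
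$$A(y)\ge40\,e^{\Gamma M/4}\,\widehat Q_0(y)$$
with probability at least $0.88$. ∎

### 9.5 Proof of Theorem 2 for bounded inputs

We slow the chain down and transmit each outcome through a repetition code.

**Lemma 3.** *Take the experts of Lemma 1 with $g$ odd, and let $\delta\in(0,\frac12)$. There are $\alpha\in(0,1)$, a horizon $T'=\tilde O(T/\delta)$, bounded experts, and weights $\Phi(y'\mid y)\ge0$ on $y'\in\{0,1\}^{T'}$ such that:*

1. *The supports of $\Phi(\cdot\mid y)$ are disjoint for distinct $y$.*
2. *$\sum_{y'}\Phi(y'\mid y)=Z^T$, for a constant $Z\in[1-\delta,1]$.*
3. *With the new experts, $P_{(1-\alpha)I+\alpha\Theta(\theta)}(y')\ge\frac2n\widehat W_\theta(y)\,\Phi(y'\mid y)$.*

*The weights can be evaluated, and their normalized version sampled, in time $\tilde O(T')$.*

*Proof.* Let $\psi_x$ be the law of independent bits that each equal $x$ with probability $2/3$. The number of layers is even. We can therefore colour each layer by the parity of the rounds in which the original chain, begun in a start state, visits it. Colour any further states arbitrarily.

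Let $K$ be odd, and set
$$\alpha=\frac{\delta}{9K},\qquad U=2K+\lceil\alpha^{-1}\log(3/\delta)\rceil.$$
Choose $K=O(\log(1/\delta))$ large enough that $Ue^{-K/18}\le\delta/3$. Put $T'=T(K+U)$.

**Experts.** Divide the rounds into frames of length $K$, and parse these online into blocks $t=1,\dots,T$. Block $t$ begins with a *data frame* $\xi$, whose majority defines $y_t$. It continues with *clock frames*, up to and including the first whose majority is $(t+1)\bmod2$. Call their concatenation $\omega$.

- In the data frame, expert $i$ announces the conditionals of the mixture $\sum_xp(x\mid i,y_{<t})\psi_x$.
- In a clock frame, it predicts its own colour with probability $2/3$.
- After block $T$, it announces $1/2$.

All announcements lie in $[1/3,2/3]$.

**Weights.** Give a block weight zero if $|\omega|>U$, or if its data majority differs from the prescribed $y_t$. Otherwise give it weight
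$$\psi_{y_t}(\xi)\sum_{j=1}^{|\omega|}\alpha(1-\alpha)^{K+|\omega|-1}\,\psi_{t\bmod2}(\omega_{<j})\,\psi_{(t+1)\bmod2}(\omega_{\ge j}).\tag{5}$$
Let $\Phi$ be the product of the $T$ block weights, times $1/2$ for each remaining round. Set it to zero if $y'$ has fewer than $T$ blocks. Parsing recovers $y$, which proves item 1.

For item 3, keep the paths that begin in a start state and move exactly once per block, on entering one of its clock rounds. Such a path stays in one state $i_t$ throughout data frame $t$. That frame contributes at least $p(y_t\mid i_t,y_{<t})\psi_{y_t}(\xi)$.

Suppose the move enters clock round $j$. Then the clock frames and the $K+|\omega|$ transitions following the block's rounds contribute $\Theta_{i_ti_{t+1}}$ times the $j$th summand of (5). That summand does not depend on the states. Summing over move times and states proves item 3.

For item 2, symmetry shows that the total weight $Z$ of a block is independent of $t$ and $y_t$. It is the probability of an event in the following experiment. A move occurs after each round independently with probability $\alpha$. Data bits follow $\psi_{y_t}$. Clock bits follow the old colour before the first move, and the new colour afterwards.

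The event occurs whenever these three conditions hold:

- There is no move inside the data frame, and none in the $2K$ transitions after the first move.
- The first move happens no later than the entry to clock round $U-2K$.
- The majority is correct in the data frame, in every clock frame wholly before the first move, and in the first frame wholly after it.

A majority is wrong with probability at most $e^{-K/18}$, by Hoeffding's inequality. Hence
$$1-Z\le3K\alpha+(1-\alpha)^{U-2K}+Ue^{-K/18}\le\delta.$$

Blocks can be sampled by rejection from this experiment. Formula (5) can be evaluated using prefix products. ∎

Apply Lemma 3 with $\delta=\Gamma M/(8T)$, so that $Z^{-T}\le e^{\Gamma M/4}$. The new horizon is $T'=\tilde O(T^2/M)=\tilde O(Mq^6D^6)$. Since $K=O(\log T)$, announcements still have $O(\log T')$ bits.

The test generates $y$ as before. It then draws $y'$ from $Z^{-T}\Phi(\cdot\mid y)$ and runs the learner on $y'$. It accepts if
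$$A(y')\ge20\,e^{\Gamma M/4}\,\widehat Q_0(y)\,\Phi(y'\mid y).$$

With random labels, the right side is at least 20 times the probability of $y'$. The acceptance probability is thus at most $0.05$.

With a good key, combine (4), item 3 and the regret bound. With probability at least $0.88$, they make $A(y')$ at least twice the right side. ∎

### 9.6 Proof of Theorem 3

We first record a calculation. Suppose a reduction has horizon $T\le Mq^{\rho+o(1)}$ whenever $M$ is polynomial in $q$. For any fixed $\gamma>0$, the choice $M=\lceil q^{\rho(1-\varepsilon)/\varepsilon+\gamma}\rceil$ gives
$$T^{1-\varepsilon}\le Mq^{-\varepsilon\gamma+o(1)}=o(M),\qquad T\le q^{\rho/\varepsilon+\gamma+o(1)}.\tag{6}$$

Take $q=N$, $d=D=k$ and $w=2$. An example $x$ defines the keyed program
$$B(\kappa)=x_{\kappa_1}\oplus\dots\oplus x_{\kappa_k}.$$
Here $g=3$, so Lemma 1 needs at most $48m+512\le608\sqrt k$ experts. We may therefore take $c_0=608^{-2}$.

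Choose a rational $\nu$ strictly between the noise rate and $1/2$. Apply Theorem 2 and (6), with $\rho=6$ for bounded inputs and $\rho=3$ otherwise. For large $N$, the learner meets the regret requirement.

To decide whether coordinate $j$ belongs to the parity, draw $M$ examples and overwrite that coordinate with fresh fair bits. Then run the test.

- If $j$ is not in the parity, the distribution is unchanged. The key listing the true coordinates makes at most $\nu M$ errors with probability $1-o(1)$. The test accepts with probability at least $0.8$.
- If $j$ is in the parity, the labels are fair and independent of the modified examples. The test accepts with probability at most $0.1$.

Repeating this $O(\log N)$ times for each $j$ finds the parity. Since $\beta\ge1$, the total time is $\tilde O(NT^\beta)$. Letting $\gamma\to0$ in (6) gives $\sigma(k)\le1+\rho\beta/\varepsilon$. ∎

### 9.7 Proof of Theorem 4

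Use the parity programs of Section 9.6 and the test of Section 9.4, with different parameters. Let $\nu$ be the true noise rate, and set
$$\eta=\frac{10^{-4}}{MD},\qquad V=\lceil3\sqrt S/\eta\rceil,\qquad M=\lceil N^{3/(4\varepsilon)}\rceil.$$
Then $T=\tilde O(M^2N^3)\le N^{3/\varepsilon+o(1)}$. The learner's expected regret is at most some $R=O(T^{1/2-\varepsilon})\le MN^{-3\varepsilon+o(1)}=o(M)$.

With random labels, the bound on the acceptance probability is unchanged.

Now suppose the labels are noisy parities, and condition on the vectors $x$. Let $Q_1$ be the law of the string $z$ formed by the test. Inequality (3) says that
$$W_\theta\ge Q_1Y,\qquad\text{where } Y=\prod_r\bar X_r.$$
Under $Q_1$ the factors of $Y$ are independent. They satisfy $\mathbb E\bar X_r\ge1-\eta$ and $\mathbb E\bar X_r^2\le1+3\sqrt S/V\le1+\eta$. Therefore
$$\mathbb E(Y-1)^2\le(1+\eta)^{MD}-2(1-\eta)^{MD}+1\le4\cdot10^{-4}.$$
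The total variation distance between $Q_1$ and $W_\theta$ is at most $\mathbb E(1-Y)^+\le0.02$. The same bound holds for their expansions.

Write $P=P_{\Theta(\theta)}$ and $\mathcal R=\log(P(y)/A(y))$. Markov's inequality gives $P(\mathcal R<-s)\le e^{-s}$, so $\mathbb E_P\mathcal R^+\le R+1$. By (2),
$$\mathbb E_{\widehat W_\theta}\mathcal R^+\le\tfrac n2(R+1).$$
Thus $\mathcal R\le25n(R+1)$ with probability at least $0.98$ under $\widehat W_\theta$, and at least $0.96$ under $\widehat Q_1$.

Three further events are likely in the test:

- $y$ is complete with probability at least $0.99$.
- $Y\ge\frac12$ with probability at least $0.99$, by the second-moment bound.
- The label factor in (3) is at least $e^{\Gamma M/2}$ with probability $1-o(1)$, by the law of large numbers.

So for large $N$, with probability at least $0.9$,
$$A(y)\ge n^{-1}e^{\Gamma M/2-25n(R+1)}\,\widehat Q_0(y)\ge40\,\widehat Q_0(y).$$
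The coordinate search of Section 9.6 now gives $\sigma(k)\le1+3\beta/\varepsilon$. ∎

### 9.8 Proof of Theorem 5

We use Barrington's theorem. A fan-in-two circuit of depth $h$ can be converted into a width-5 program of length $2^{O(h)}$ that reads one input bit per step. The conversion takes time polynomial in this length and the circuit size.

Split the $\lambda$ key bits into $d$ blocks, and put $q=2^{\lceil\lambda/d\rceil}$. A circuit of depth $o(\lambda)$ in the key then becomes a keyed program with $w=5$ and $D=q^{o(1)}$.

In each part we build a distinguisher with horizon $T\le Mq^{\rho+o(1)}$, choosing $M$ as in (6). If it takes time $T^{\beta'+o(1)}$, the hypothesis forces $\beta'\rho/\varepsilon\ge d$.

**Part (a).** Apply Theorem 2 with $\nu=0$ to the programs $F(\cdot,x)$. Here $\rho=3$ and $\beta'=\beta$.

**Part (b).** We use the learner to decide whether a keyed program $B$ accepts some key. This gives a distinguisher: let $B$ check $2\lambda$ labelled examples, which takes depth $o(\lambda)$. Random labels admit a key with probability at most $2^{-\lambda}$.

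Put $S=\lceil32q^2\log(20D)\rceil$. Say that a count $h$ *indicates* $j$ if $h/S$ is within $1/(8q)$ of the code point of $j$. A count indicates at most one value, and $h=S$ indicates none.

A read now has $S$ instructions and a flag that starts as *counting*. Instruction $i$ publishes 1 with the probability below, and otherwise publishes 0.

| Flag | Coin | Probability of publishing 1 |
|---|---|---|
| counting | 1 | $(S-i+1)/(iS)$ if $i<S$, otherwise $0$ |
| counting | 0 | $1/S$ if $i-1$ indicates some $j$, otherwise $0$ |
| done | 0 | $1/S$ |
| done | 1 | $0$ |

In the second row, when $j$ is indicated, the machine also sets $s\leftarrow f(s,j)$ and sets the flag to done. This register fits in the family of part (a).

A read can publish $1^S$ only if its coins are $1^h0^{S-h}$ for an indicating count $h$. The joint probability of those coins and that output is
$$S^{-S}\tbinom Sh\theta_e^h(1-\theta_e)^{S-h}.$$

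After $D$ reads, the machine publishes 1 with probability $1$ if the program accepts, and with probability $0.1$ if it rejects. It then resets. Repeat this $M$ times. We obtain
$$W_\theta(1^J)=\big(S^{-SD}\,\chi(\theta)\big)^M.$$
Here $\chi(\theta)$ is the expected score when the program is run on $D$ independent binomial counts. The score is $0$ if some count indicates nothing. Otherwise it is $1$ on acceptance and $0.1$ on rejection.

By Hoeffding's inequality, with probability at least $0.9$ every ratio $h/S$ is less than $1/(8q)$ from its mean. There are two cases.

- If $B$ accepts some key, then $\chi\ge0.9$ at that key's code points.
- If $B$ accepts no key, take any $\theta$ and round it to the nearest key $\kappa$. All other code points are at least $1/(4q)$ from $\theta_e$. On the event above, each read therefore indicates $\kappa_e$ or nothing. Hence $\chi(\theta)\le0.2$.

In both cases $\max_\theta\chi>0$.

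Let $y$ consist of $J$ productive cycles, with all $z$-bits equal to 1 and all pads zero. In round 1, let every expert other than the two start states give $y_1$ probability zero. Then (2) is an equality, so
$$\min_\theta L_T(\Theta(\theta))=(\text{a known constant})-M\log\max_\theta\chi(\theta).$$
The two cases differ by at least $M\log4.5$. The learner's loss is within $O(T^{1-\varepsilon})=o(M)$ of this minimum, so it separates them. Here $T=\tilde O(MDq^2)$, which gives $\rho=2$ and $\beta'=\beta$.

**Part (c).** Use the programs of part (a), with $\nu=0$, $\eta=\Gamma/(16D)$ and $S$ as in Section 9.3. Enlarge the register to hold a counter in $\{0,\dots,S\}$.

A read now takes $S$ instructions. It counts its coins privately, publishes fair bits, and finally updates $s$ with the decoded count. Let $Q_0$ be uniform. When all labels agree with the key, keeping only the executions that decode correctly gives
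$$W_\theta(z)/Q_0(z)\ge2^M(1-\eta)^{MD}\ge e^{3\Gamma M/4}.$$

The test of Section 9.4 therefore works with $T=\tilde O(MDq^2)$. Lemma 1 uses $n=\tilde O(S^2)\le T^{2+o(1)}$ experts, so $\log n=o(M)$. Writing down the family and all announcements takes time $T^{3+o(1)}$.

Thus $\rho=2$ and $\beta'=\max(\beta,3)$. Since $\varepsilon d/2>3$, it follows that $\beta\ge\varepsilon d/2$. ∎

## 10. Comparison of Lower Bounds

The closest earlier prediction bounds are in Theorem 3 of [Han et al., 2024], which builds on [Mossel and Roch, 2005] and [Sharan et al., 2018]. Each row below rests on its own hardness assumption.

| Result | States | Alphabet | Number of parameters | Conclusion |
|---|---|---|---|---|
| Han et al., part 1 | at least $\log^{1+\gamma}T$ | binary | grows with $T$ | hardness for polynomial time |
| Han et al., part 2 | constant | at least $T^\gamma$ | polynomial in $T$ | hardness for polynomial time |
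| Theorem 3 here | constant | binary | constant | time $T^{\Theta(\varepsilon n^2)}$ for regret $T^{1-\varepsilon}$ |

The earlier bounds apply to fixed emission probabilities, so ours do not imply them. They give no lower bound when the number of parameters is fixed, which is the setting of `Learn-`$\alpha$ and its extension to matrices.
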